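\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{propn}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wd}{\mathcal{W}_2}
\newcommand{\Id}{\mathrm{Id}}

\title{Privacy-Utility Tradeoffs Beyond Gaussian Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tripathy, Wang and Ishwar found the optimal tradeoff between mutual information leakage and mean squared error for a mechanism that observes a scalar, jointly Gaussian pair of sensitive and useful attributes. We remove the Gaussian assumption. Over all sensitive attributes, and all useful attributes in $\mathbb{R}^d$ with a given covariance matrix and conditional entropy, we determine the worst-case tradeoff exactly. It is given by a water-filling formula with two parameters, an explicit deterministic mechanism guarantees it, and only Gaussian models attain it. For $d=1$, their formula becomes a sharp inequality valid for every distribution. We then determine the tradeoff of each individual sensitive attribute up to a factor in distortion that is independent of the dimension. The factor is $8$ for Gaussian useful data. It is $13+\log\kappa$ for log-concave useful data with condition number $\kappa$, and the term $\log\kappa$ is necessary.
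\end{abstract}

\section{Introduction}

A data holder wants to publish an approximation $Z$ of a useful attribute $Y$ while revealing little about a sensitive attribute $X$. In the framework of~\cite{RFD,CF}, disclosure is measured by $I(X;Z)$ and the loss of utility by an expected distortion. The best mechanism solves a convex program over conditional distributions, whose value is rarely known for continuous data. This makes it hard to tell whether a given mechanism is any good.

To benchmark their adversarially trained mechanisms, Tripathy, Wang and Ishwar~\cite{TWI} solved the program for several Gaussian models. Their Proposition~3 treats standard normal $X$ and $Y$ with correlation $\rho\geq0$, both observed by the mechanism. At mean squared error $\delta<\rho^2$, the least leakage is
\begin{equation}\label{eq:TWI}
-\frac12\log\Big(1-\big(\sqrt{\rho^2(1-\delta)}-\sqrt{(1-\rho^2)\delta}\,\big)^2\Big),
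\end{equation}
and for $\delta\geq\rho^2$ it is zero. Their optimal release is linear in $(X,Y)$, and its analysis uses joint Gaussianity to turn correlation into mutual information. Sensitive attributes, however, are often labels, identities or nonlinear features of the data. We show that, with $1-\rho^2$ read as the conditional entropy power of $Y$ given $X$, the leakage~\eqref{eq:TWI} is achievable for every data model with $\Var(Y)=1$. We also find the sharp form of this statement for every dimension and covariance matrix.

\subsection{Related Work}

Scalar Gaussian problems of this type are also studied in~\cite{RFD,ALB}, and Gaussian vector mechanisms are designed by convex programming in~\cite{HMW}. The closest work on non-Gaussian attributes is by Shateri and Labeau~\cite{SL}. They extend the converse of~\cite{TWI} to real-valued $X$ with a density, losing the entropy gap between $X$ and a Gaussian. Their upper bound, which follows~\cite{RFD}, is the time-sharing line $(1-\delta/\Var(Y))I(X;Y)$. It certifies zero leakage only at the distortion of a constant release. The zero-leakage endpoint itself is known to be a Wasserstein barycenter problem~\cite{LLR}.

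Our proofs borrow several ideas. Transporting one coordinate at a time to a Gaussian is the method of Talagrand~\cite{Tal} and Rioul~\cite{Rioul}. The entropy estimate along an interpolation is a form of McCann's displacement convexity~\cite{McC}, and interpolation of quantiles is used for fairness in~\cite{Feld}. The correlation bound~\eqref{eq:stein} is the one behind the dimensional Talagrand inequality of~\cite{BGG}. Our converses use an auxiliary noisy observation, as in~\cite{Oz}, and posterior resampling, as in~\cite{BM}.

We also couple two diffusions through a shared Brownian motion, as in~\cite{Lehec,Mik,AXY}. For the standard Gaussian measure and an infinite time horizon, our Lemma~\ref{lem:transport} follows from~\cite[Eq.~(16)]{Mik} by integration by parts. The decay of mutual information along the Langevin diffusion is studied in~\cite{LMW} as a measure of dependence between samples.

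\subsection{Contributions and Paper Outline}

Section~\ref{sec:setup} fixes the problem and notation. Section~\ref{sec:worst} gives the main result, Proposition~\ref{prop:worst}: the exact worst-case tradeoff, a mechanism that guarantees it, and all extremal models. Section~\ref{sec:area} turns from the worst case to a given model. There we show that the least distortion at leakage $\varepsilon$ is comparable to the area between an information decay curve and the level $\varepsilon$. The Appendix contains all proofs.

\section{Problem Formulation}\label{sec:setup}

The sensitive attribute $X$ takes values in any standard Borel space. The useful attribute $Y\in\mathbb{R}^d$ has a finite second moment, and we center it so that $\E Y=0$. We use the full data observation model of~\cite{TWI}, in which a mechanism is any kernel $P_{Z|X,Y}$ with $Z\in\mathbb{R}^d$. The tradeoff is described by either of the functions
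\[
L(\delta):=\inf\{I(X;Z):\E\|Y-Z\|^2\leq\delta\},\qquad
D(\varepsilon):=\inf\{\E\|Y-Z\|^2:I(X;Z)\leq\varepsilon\}.
\]
Logarithms are natural, and $z_+:=\max\{z,0\}$.

It helps to write~\eqref{eq:TWI} in terms of angles. For $k\geq0$ and $x\in[0,1]$, let
\begin{equation}\label{eq:ell}
\ell(k,x):=-\log\cos\big((\beta-\alpha)_+\big),\qquad
\beta:=\arccos e^{-k},\quad \alpha:=\arcsin\sqrt{x},
\end{equation}
and let $\ell(k,x):=0$ for $x>1$. Then~\cite[Prop.~3]{TWI} says that $L(\delta)=\ell(k,\delta)$ for a jointly Gaussian scalar pair with $\Var(Y)=1$ and $I(X;Y)=k$. Here $\rho=\sin\beta$. By time sharing, $\ell(k,\cdot)$ is convex.

If $Y$ has covariance $\Sigma\succ0$, we define
\begin{equation}\label{eq:K}
K:=\tfrac12\log\det(2\pi e\Sigma)-h(Y|X)=\E\KL\big(P_{Y|X}\,\Vert\,\mathcal{N}(0,\Sigma)\big).
\end{equation}
Thus $K=I(X;Y)+\KL(P_Y\Vert\mathcal{N}(0,\Sigma))$. In particular, $K=I(X;Y)$ whenever $Y$ is Gaussian, whatever $X$ may be.

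\section{Worst-Case Privacy-Utility Tradeoff for Arbitrary Attributes}\label{sec:worst}

Let $v_1,\ldots,v_d$ be the eigenvalues of $\Sigma$, and choose orthonormal coordinates in which $\Sigma=\diag(v_i)$. For parameters $t>0$ and $\theta\in(0,1)$, put
\begin{align}
\delta_i&:=\tfrac12\Big(v_i+(1-\theta)t-\sqrt{(v_i-(1-\theta)t)^2+4\theta t^2}\Big)_+,\label{eq:di}\\
\varepsilon_i&:=\tfrac12\log\Big(1+\frac{\delta_i(v_i-\delta_i)}{t^2}\Big),\label{eq:ei}\\
k_i&:=\varepsilon_i-\tfrac12\log\Big(1-\frac{\delta_i}{v_i}\Big)-\log\Big(1-\frac{\delta_i}{t}\Big).\label{eq:ki}
\end{align}
Also let $\delta_0:=\sum_i(v_i-\lambda)_+$, where $\lambda>0$ solves $\sum_i\frac12(\log(v_i/\lambda))_+=K$.

\begin{propn}\label{prop:worst}
(Full Data: Arbitrary attributes with mean squared error)
Fix $\Sigma\succ0$, $K\in(0,\infty)$ and $\delta>0$. Let $\Lambda(\delta)$ be the supremum of $L(\delta)$ over all data models $P_{X,Y}$ with these values of $\Sigma$ and $K$.
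\begin{enumerate}
\item[(a)] If $\delta\geq\delta_0$, then $\Lambda(\delta)=0$.
\item[(b)] If $\delta<\delta_0$, exactly one pair $(t,\theta)$ satisfies $\sum_{i=1}^d\delta_i=\delta$ and $\sum_{i=1}^dk_i=K$. For this pair,
\[
\Lambda(\delta)=\sum_{i=1}^d\frac12\log\Big(1+\frac{\delta_i(v_i-\delta_i)}{t^2}\Big)>0.
\]
\item[(c)] In case (b), a model has $L(\delta)=\Lambda(\delta)$ if and only if $Y=M+N$, where $M$ is a function of $X$, $N$ is independent of $X$, and
\[
M\sim\mathcal{N}\big(0,\diag(v_i(1-e^{-2k_i}))\big),\qquad
N\sim\mathcal{N}\big(0,\diag(v_ie^{-2k_i})\big).
\]
\item[(d)] Every model in the class has a deterministic release with distortion at most $\delta$ and leakage at most $\Lambda(\delta)$.
\end{enumerate}
\end{propn}

The proof is in Appendix~\ref{app:worst}. If $\Sigma=v\,\Id$, all coordinates receive the same allocation, and the result reads
\begin{equation}\label{eq:iso}
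L(\delta)\leq d\,\ell\Big(\frac Kd,\frac{\delta}{dv}\Big)\quad\text{for every data model.}
\end{equation}
For $d=v=1$, the right side is~\eqref{eq:TWI} with $1-\rho^2=e^{2h(Y|X)}/(2\pi e)$. Hence~\cite[Prop.~3]{TWI} is the equality case of a distribution-free inequality.

In the scalar case the mechanism releases a linear combination of $Y$ and its conditional normal score $G=\Phi^{-1}(F_{Y|X}(Y|X))$, where $F_{Y|X}$ and $\Phi$ are the conditional and standard normal distribution functions. For a Gaussian pair, $G=(Y-\rho X)/\sqrt{1-\rho^2}$, and we recover the release of~\cite{TWI}. Vectors are processed one coordinate at a time.

The bound is the best possible in terms of $\Sigma$ and $K$, but $K$ can be much larger than $I(X;Y)$. The next result removes this loss for strongly log-concave $Y$. It also gives a converse of the same form that needs no assumption on the law of $X$.

\begin{propn}\label{prop:sandwich}
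(Full Data: Comparison with the Gaussian tradeoff)
Let $X$ be arbitrary with $I(X;Y)<\infty$, and let $\delta>0$.
\begin{enumerate}
\item[(a)] If $Y$ has density $e^{-U}$ with $\nabla^2U\succeq\Id$, then $L(\delta)\leq d\,\ell(I(X;Y)/d,\delta/d)$.
\item[(b)] If $Y\sim\mathcal{N}(0,\Id)$ and $\eta^2:=\E\|\E[Y|X]\|^2/d$, then $L(\delta)\geq d\,\ell(-\frac12\log(1-\eta^2),\delta/d)$.
\end{enumerate}
\end{propn}

Appendix~\ref{app:sandwich} gives the proof. The two bounds can match asymptotically even for discrete $X$. Let $Y\sim\mathcal{N}(0,\Id)$ and let $X$ be the index of its largest coordinate. Then $I(X;Y)=\log d$ and $d\eta^2\geq(\E\max_iY_i)^2=(2+o(1))\log d$. Expanding~\eqref{eq:ell} for small angles gives, for each fixed $c>0$ as $d\to\infty$,
\[
L(2c\log d)=\big((1-\sqrt c)_+^2+o(1)\big)\log d .
\]
At these distortions, time sharing guarantees only $(1-o(1))\log d$.

\section{Privacy-Utility Tradeoff for a Given Sensitive Attribute}\label{sec:area}

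An individual attribute may be much cheaper to conceal than the worst one. Its cost is governed by how quickly noise destroys the information about it. In this section $Y$ has law $\pi(dy)=e^{-U(y)}dy$, where $U$ is smooth and
\begin{equation}\label{eq:U}
\nabla^2U\succeq m\,\Id\ \text{ for some }m>0,\qquad
\omega:=\sup_{y,y'}\|\nabla^2U(y)-\nabla^2U(y')\|_{\mathrm{op}}<\infty .
\end{equation}
Put $\kappa:=1+\omega/m$. If $\nabla^2U\preceq m'\,\Id$, then $\kappa$ is at most the usual condition number $m'/m$. Every nondegenerate Gaussian has $\kappa=1$.

Start the Langevin diffusion
\begin{equation}\label{eq:SDE}
dY(s)=-\nabla U(Y(s))\,ds+\sqrt2\,d\mathbf{B}_s
\end{equation}
at $Y(0)=Y$, with a Brownian motion $\mathbf{B}$ independent of $(X,Y)$. For Gaussian $Y$ this just shrinks the data and adds Gaussian noise. Define the area
\[
\Delta(\varepsilon):=\int_0^\infty\big(I(X;Y(s))-\varepsilon\big)_+\,ds .
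\]
It involves no optimization over mechanisms.

\begin{propn}\label{prop:area}
(Full Data: Log-concave useful attribute with mean squared error)
Under~\eqref{eq:U}, for every $X$ and every $\varepsilon\geq0$,
\[
\Delta(\varepsilon)\leq D(\varepsilon)\leq C\,\Delta(\varepsilon),\qquad C=13+\log\kappa .
\]
If $Y$ is Gaussian, with any nonsingular covariance, one can take $C=8$. The upper bound is achieved by a release with the same law as $Y$.
\end{propn}

The proof, in Appendix~\ref{app:area}, allows $I(X;Y)=\infty$. The next proposition, proved in Appendix~\ref{app:sharp}, shows that $C$ is optimal up to the additive constant $13$.

\begin{propn}\label{prop:sharp}
(Necessity of the logarithm)
For every $\kappa_0>1$ there are a scalar $Y$ satisfying~\eqref{eq:U} with $\kappa\leq\kappa_0$ and a binary $X$ such that $D(0)>(\log\kappa_0)\,\Delta(0)$.
\end{propn}

\section{Conclusion}

At a given covariance and conditional entropy, Gaussian models are exactly the hardest to privatize, and their tradeoff can be guaranteed for any data by a deterministic release. For Gaussian or well-conditioned log-concave useful data, one information decay curve gives the entire tradeoff up to a constant factor. These results concern the full data model. We do not obtain an exact formula for each individual non-Gaussian model, and we do not claim that the constant $8$ is optimal.

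\appendices
\section{Proofs of Propositions}

\subsection{Proof of Proposition~\ref{prop:worst}}\label{app:worst}

Write $\gamma$ for the standard normal law and $\varphi$ for its density. We first construct the scalar mechanism.

\begin{lemma}\label{lem:scalar}
Let $S$ be arbitrary, and let $Y$ be a scalar with $\E Y^2=1$ and $k:=\E\KL(P_{Y|S}\Vert\gamma)<\infty$. For each $x\in[0,1]$ there are a function $V$ of $(S,Y)$ and a constant $c$ such that
\begin{equation}\label{eq:scalar}
\E(Y-cV)^2\leq x,\qquad \E\KL(P_{V|S}\Vert\gamma)\leq\ell(k,x).
\end{equation}
If $0<x<1-e^{-2k}$ and the $V$ constructed below gives equality in the second bound, then $P_{Y|S}$ is almost surely Gaussian with variance $e^{-2k}$.
\end{lemma}

\begin{proof}
Since $k<\infty$, the conditional law of $Y$ almost surely has a density $p_S$. Let $F_S$ be its distribution function. Then $G:=\Phi^{-1}(F_S(Y))$ is standard normal and independent of $S$. Moreover $Y=T_S(G)$ almost surely, where $T_S:=F_S^{-1}\circ\Phi$ is nondecreasing.

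Almost surely, $T_S$ is differentiable at $G$ and $F_S$ has derivative $p_S(Y)$ at $Y$. Differentiating $F_S\circ T_S=\Phi$ gives $p_S(Y)T_S'(G)=\varphi(G)$. Since $\E Y^2=\E G^2$,
\begin{equation}\label{eq:jac}
k=\E\log\frac{p_S(Y)}{\varphi(Y)}=-\E\log T_S'(G).
\end{equation}
Define $\psi\in[0,\pi]$ by $\cos\psi=\E[YG]$. Gaussian integration by parts against the Stieltjes measure $dT_S$, followed by Jensen's inequality, gives
\begin{equation}\label{eq:stein}
\cos\psi=\E\int\varphi\,dT_S\geq\E T_S'(G)\geq e^{-k}.
\end{equation}
So $\psi\leq\beta$, with $\alpha$ and $\beta$ as in~\eqref{eq:ell}.

If $\alpha=0$, take $V=Y$ and $c=1$. If $\alpha>0$ and $\alpha\geq\psi$, take $V=G$ and $c=\cos\psi$. The distortion is then $\sin^2\psi\leq x$ and the divergence is zero. If $0<\alpha<\psi$, take
\[
V=aY+bG,\qquad a=\frac{\sin(\psi-\alpha)}{\sin\psi},\quad b=\frac{\sin\alpha}{\sin\psi},\quad c=\cos\alpha .
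\]
Then $a,b>0$, $\E V^2=1$ and $\E[YV]=\cos\alpha$, so $\E(Y-cV)^2=x$.

Given $S$, the variable $V$ is the image of $G$ under the increasing map $g\mapsto aT_S(g)+bg$. This map has a Lipschitz inverse, so $V$ has a conditional density and the argument for~\eqref{eq:jac} applies to it. By convexity of $z\mapsto\log(ae^z+b)$,
\[
\E\KL(P_{V|S}\Vert\gamma)=-\E\log\big(aT_S'(G)+b\big)\leq-\log(a\cos\beta+b).
\]
Finally,
\begin{equation}\label{eq:angle}
a\cos\beta+b=\cos(\beta-\alpha)+\frac{\sin\alpha}{\sin\psi}\big(1-\cos(\beta-\psi)\big)\geq\cos(\beta-\alpha).
\end{equation}
This proves~\eqref{eq:scalar}.

Suppose $0<\alpha<\beta$ and equality holds. Then the divergence is positive, so $\alpha<\psi$, and~\eqref{eq:angle} forces $\psi=\beta$. Both inequalities in~\eqref{eq:stein} are therefore equalities. The first says that $dT_S$ has no singular part, and the second that $T_S'=e^{-k}$ almost everywhere. Thus $T_S$ is affine with slope $e^{-k}$.
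\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
\emph{Step 1: reduction to finitely many variables.}
On the simplex $\mathcal{S}:=\{q\in[0,\infty)^d:\sum_iq_i=K\}$, define the continuous function
\begin{equation}\label{eq:Gamma}
\Gamma(q):=\min\Big\{\sum_i\ell(q_i,x_i):\ x\in[0,1]^d,\ \sum_iv_ix_i\leq\delta\Big\}.
\end{equation}
We claim that $\Lambda(\delta)=\max_{\mathcal{S}}\Gamma$.

Given a model, put $S_i:=(X,Y_1,\ldots,Y_{i-1})$ and $q_i:=\E\KL(P_{Y_i|S_i}\Vert\mathcal{N}(0,v_i))$. The chain rule and~\eqref{eq:K} give $q\in\mathcal{S}$. Take a minimizer $x$ in~\eqref{eq:Gamma}. Apply Lemma~\ref{lem:scalar} to $(S_i,Y_i/\sqrt{v_i})$ and $x_i$, obtaining $V_i$ and $c_i$, and release $Z_i:=\sqrt{v_i}\,c_iV_i$. This release is deterministic and has distortion at most $\delta$. Since $(X,V_1,\ldots,V_{i-1})$ is a function of $S_i$, the chain rule and convexity of divergence give
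\begin{align}
I(X;Z)\leq I(X;V)&=\E\KL(P_{V|X}\Vert\gamma^{\otimes d})-\KL(P_V\Vert\gamma^{\otimes d})\nonumber\\
&\leq\sum_i\E\KL(P_{V_i|S_i}\Vert\gamma)\leq\Gamma(q).\label{eq:chain}
\end{align}

Conversely, for any $q\in\mathcal{S}$, consider a model $Y=M+N$ as in part (c), with $q_i$ in place of $k_i$. It has the prescribed $\Sigma$ and $K$. The $M_i$ are independent, so~\cite[Prop.~3]{TWI} shows that every release with distortion at most $\delta$ satisfies
\begin{equation}\label{eq:conv}
I(X;Z)\geq I(M;Z)\geq\sum_iI(M_i;Z_i)\geq\sum_i\ell\Big(q_i,\frac{\E(Y_i-Z_i)^2}{v_i}\Big)\geq\Gamma(q).
\end{equation}
This proves the claim and part (d).

We have $\Gamma(q)=0$ exactly when $\delta\geq\sum_iv_i(1-e^{-2q_i})$. This concave sum is maximized on $\mathcal{S}$ at $q_i=\frac12(\log(v_i/\lambda))_+$, where it equals $\delta_0$. Part (a) follows, and $\Lambda(\delta)>0$ for $\delta<\delta_0$. From now on assume $\delta<\delta_0$.

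\emph{Step 2: every maximizer has the form~\eqref{eq:ki}.}
For $r>0$ let $F_r(k):=\min_{x\in[0,1]}\{\ell(k,x)+rx/2\}$. Fix $k>0$. As a function of $\alpha$, the objective has negative derivative at $0$, has positive derivative at $\beta$, and increases beyond $\beta$. So a minimizer lies in $(0,\beta)$ and satisfies
\begin{equation}\label{eq:crit}
\tan(\beta-\alpha)=r\sin\alpha\cos\alpha .
\end{equation}
By the addition formulas, \eqref{eq:crit} implies
\begin{equation}\label{eq:beta}
\cos\beta=\cos(\beta-\alpha)\sqrt{1-x}\,(1-rx),\qquad
\tan\beta=\sqrt{\frac{x}{1-x}}\Big(1+\frac{r}{1-rx}\Big).
\end{equation}
The first identity forces $rx<1$. The last expression increases from $0$ to $\infty$ on $0<x<\min\{1,1/r\}$, with positive derivative. Hence the minimizer is unique and smooth in $k$, and each $x$ in this interval is the minimizer for exactly one $k$. At the minimizer,
\begin{equation}\label{eq:partials}
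\partial_x\ell=-\frac r2,\qquad
F_r'(k)=\partial_k\ell=\frac{\tan(\beta-\alpha)}{\tan\beta}=\frac{r(1-x)(1-rx)}{1+r-rx}\in(0,1).
\end{equation}
For $k=0$ the minimizer is $x=0$, and $F_r'(0+)=r/(1+r)$.

Let $q$ maximize $\Gamma$, and let $x$ solve the convex program~\eqref{eq:Gamma} for this $q$. The distortion constraint has a Lagrange multiplier because $\delta>0$. The multiplier is positive because $\Gamma(q)>0$; call it $1/(2t)$. Then $\sum_iv_ix_i=\delta$, each $x_i$ attains $F_{v_i/t}(q_i)$, and
\[
\Gamma(q')\geq\sum_iF_{v_i/t}(q_i')-\frac{\delta}{2t}\qquad(q'\in\mathcal{S}),
\]
with equality at $q'=q$. Therefore $q$ also maximizes $\sum_iF_{v_i/t}(q_i)$ on $\mathcal{S}$. The first-order conditions give $\theta\in(0,1)$ such that $F_{v_i/t}'(q_i)=\theta$ when $q_i>0$, and $v_i/(t+v_i)\leq\theta$ when $q_i=0$.

Put $A:=(1-\theta)t$ and $B:=\theta t^2$. When $q_i>0$, the condition $F'_{v_i/t}(q_i)=\theta$ says, by~\eqref{eq:partials}, that $z=v_ix_i$ solves
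\begin{equation}\label{eq:quad}
(A-z)(v_i-z)=B.
\end{equation}
It is the smaller root because $z<v_i$. When $q_i=0$, the condition reads $Av_i\leq B$, so the smaller root is nonpositive. In both cases $v_ix_i$ equals $\delta_i$ in~\eqref{eq:di}. Now~\eqref{eq:crit} gives $\ell(q_i,x_i)=\varepsilon_i$, and~\eqref{eq:beta} gives $q_i=k_i$. So $(t,\theta)$ solves the two equations in part (b), and $\Lambda(\delta)=\sum_i\varepsilon_i$.

\emph{Step 3: uniqueness of the parameters.}
The map $(t,\theta)\mapsto(A,B)$ is a bijection onto $(0,\infty)^2$, with $t^2=At+B$. For fixed $A$, the sum $\sum_i\delta_i$ falls from $\sum_i\min\{A,v_i\}$ to $0$ as $B$ grows, and each positive $\delta_i$ has a negative derivative in $B$. Hence $\{\sum_i\delta_i=\delta\}$ is the graph of a locally Lipschitz function $B(A)$ over the interval $\{A:\sum_i\min\{A,v_i\}>\delta\}$. We show that $\sum_ik_i$ strictly decreases along this graph.

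All the quantities involved are locally Lipschitz in $A$. Work at a point where they are differentiable, and denote derivatives by primes. If $\delta_i=0$, the nonnegative functions $\delta_i,\varepsilon_i,k_i$ vanish there and have zero derivative. Sums below run over the remaining indices. For these, put
\[
u_i:=v_i-\delta_i=\frac{B}{A-\delta_i}>u_0:=\frac BA .
\]
Differentiating~\eqref{eq:quad} and $t^2=At+B$ gives
\[
\delta_i'=\frac{u_i(u_i-B')}{u_i^2+B},\qquad t'=\frac{t+B'}{(1+\theta)t}.
\]
Since $\sum_i\delta_i'=0$, the number $B'$ is a weighted average of the $u_i$. In particular $B'>u_0$.

From $\delta_iu_i=Au_i-B$ we get $\varepsilon_i=\frac12\log(A(t+u_i)/t^2)$, so
\[
2\varepsilon_i'=\frac1A-\frac{2t'}{t}+\frac{t'-\delta_i'}{t+u_i}.
\]
Use the identities $(1+\theta)t/A-1=2u_0/t$ and $u_i^2+(1+\theta)tu_i+B=(u_i+t)(u_i+\theta t)$ to obtain
\[
2(1+\theta)t\,\varepsilon_i'=-\frac{2(B'-u_0)}{t}-\delta_i'+\frac{\theta t(B'-u_i)}{u_i^2+B}.
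\]
The last term is at most $\theta t(B'-u_0)/B=(B'-u_0)/t$. Summing over $i$ gives $\sum_i\varepsilon_i'<0$.

Reading Step 2 backwards shows that $\varepsilon_i=\ell(k_i,\delta_i/v_i)$ for all $(t,\theta)$, and that~\eqref{eq:partials} holds with $\partial_k\ell=\theta$ whenever $\delta_i>0$. Thus $\varepsilon_i'=\theta k_i'-\delta_i'/(2t)$, and $\theta\sum_ik_i'=\sum_i\varepsilon_i'<0$. This proves part (b). It also shows that $k=(k_1,\ldots,k_d)$ is the only maximizer of $\Gamma$.

\emph{Step 4: extremal models.}
The models in part (c) attain $\Lambda(\delta)$ by~\eqref{eq:conv}. Conversely, suppose $L(\delta)=\Lambda(\delta)$. By~\eqref{eq:chain}, the vector $q$ of Step 1 maximizes $\Gamma$, so $q=k$. This holds in whatever order the coordinates are processed. Placing coordinate $i$ first gives $\E\KL(P_{Y_i|X}\Vert\mathcal{N}(0,v_i))=k_i$. These numbers sum to $K$, so $\sum_ih(Y_i|X)=h(Y|X)$. The $Y_i$ are therefore conditionally independent given $X$.

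All inequalities in~\eqref{eq:chain} are equalities. If $k_i>0$, then $0<x_i<1-e^{-2k_i}$ by Step 2, and Lemma~\ref{lem:scalar} shows that $P_{Y_i|X}$ is Gaussian with variance $v_ie^{-2k_i}$. If $k_i=0$, this is immediate. Hence $N:=Y-M$, where $M:=\E[Y|X]$, is independent of $X$ and has the stated law.

The normal scores in Lemma~\ref{lem:scalar} are now the standardized $N_i$. So $V=D_1M+D_2N$ with constant diagonal matrices and $D_1$ invertible. Equality in~\eqref{eq:chain} also gives $P_V=\gamma^{\otimes d}$. Dividing characteristic functions shows that $M$ is Gaussian. Its covariance is $\Sigma-\mathrm{Cov}(N)$, as required.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sandwich}}\label{app:sandwich}

\begin{proof}
(a) We may assume $I(X;Y)>0$. Caffarelli's theorem~\cite{Caf} states that the quadratic optimal transport map $\Psi$ from $\mathcal{N}(0,\Id)$ to $e^{-U}$ is $1$-Lipschitz when $\nabla^2U\succeq\Id$. Both laws have densities, so $\Psi$ is almost everywhere invertible. Thus $Y':=\Psi^{-1}(Y)$ is standard normal and $I(X;Y')=I(X;Y)$. Apply~\eqref{eq:iso} to $(X,Y')$ to obtain a release $Z'$, and publish $\Psi(Z')$. Applying $\Psi$ increases neither leakage nor distortion.

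(b) Finiteness of $I(X;Y)$ implies $\eta<1$. Put $x:=\delta/d$. The bound is zero unless $x<\eta^2$, which we assume. Let $Z$ have distortion at most $\delta$. Set $\tilde Y:=Y+\sqrt t\,G$, with $G\sim\mathcal{N}(0,\Id)$ independent of $(X,Y,Z)$. The Gaussian maximum entropy bound gives
\[
I(X;\tilde Y)\geq\frac d2\log\frac{1+t}{1-\eta^2+t},\qquad
I(X;\tilde Y|Z)\leq h(\tilde Y-Z)-h(\sqrt t\,G)\leq\frac d2\log\frac{t+x}{t}.
\]
Let $P:=\eta\sqrt{1-x}$ and $Q:=\sqrt{(1-\eta^2)x}$, so that $P>Q>0$. Since $I(X;\tilde Y)\leq I(X;Z)+I(X;\tilde Y|Z)$,
\[
e^{-2I(X;Z)/d}\leq\frac{(1-\eta^2+t)(t+x)}{t(1+t)}=1+\frac{Q^2}{t}-\frac{P^2}{1+t}.
\]
At $t=Q/(P-Q)$ the right side equals $1-(P-Q)^2$. Comparison with~\eqref{eq:TWI} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:area}}\label{app:area}

Write $H(\mu):=\KL(\mu\Vert\pi)$, and let $\Wd$ be the quadratic Wasserstein distance. Let $\mu_s$ be the law at time $s$ of~\eqref{eq:SDE} started from $\mu$. We use the following standard facts, valid under~\eqref{eq:U} for $\mu,\nu$ with finite second moments.

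\begin{enumerate}
\item[(F1)] The function $s\mapsto H(\mu_s)$ is finite, continuous and nonincreasing on $(0,\infty)$. As $s\downarrow0$, $H(\mu_s)\to H(\mu)$ and $\Wd(\mu_s,\mu)\to0$. Also $\Wd(\mu_s,\nu_s)\leq e^{-ms}\Wd(\mu,\nu)$ and $H(\mu_s)\leq e^{-2ms}H(\mu)$. See~\cite[Ch.~11]{AGS}.
\item[(F2)] The evolution variational inequality~\cite[Ch.~11]{AGS}, integrated in time, gives
\begin{equation}\label{eq:EVI}
T\,H(\mu_T)\leq\int_0^TH(\mu_s)\,ds\leq T\,H(\nu)+\tfrac12\Wd^2(\mu,\nu).
\end{equation}
\item[(F3)] Call $\mu$ \emph{regular} if $f=d\mu/d\pi$ is smooth and $f$, $1/f$, $\nabla f$ are bounded. Then $f_s=d\mu_s/d\pi$ obeys the same bounds and is a smooth solution of $\partial_sf_s=\mathcal{L}f_s$, where $\mathcal{L}=\sum_j\partial_j^2-\nabla U\cdot\nabla$. The Fisher information $J(s):=\int\|\nabla\log f_s\|^2d\mu_s$ equals $-\frac{d}{ds}H(\mu_s)$, and $e^{2ms}J(s)$ is nonincreasing~\cite[Chs.~3 and~5]{BGL}. Moreover $\Wd(\mu_a,\mu_b)\leq\int_a^b\sqrt{J(s)}\,ds$~\cite[Lemma~2]{OV}.
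\end{enumerate}

\begin{lemma}\label{lem:transport}
With $C$ as in Proposition~\ref{prop:area}, every $\mu$ with a finite second moment and every $T>0$ satisfy
\[
\Wd^2(\mu,\mu_T)\leq C\int_0^T\big(H(\mu_s)-H(\mu_T)\big)\,ds .
\]
\end{lemma}

\begin{proof}
Suppose first that $\mu$ is regular. The integral then equals $\int_0^TsJ(s)\,ds$.

Fix $a>0$, and let $(R_u)_{0\leq u\leq a}$ be the time reversal of the diffusion started from $\mu$. Write $s=a-u$, so that $R_u\sim\mu_s$. Reversibility of $\pi$ and Girsanov's theorem give
\[
dR_u=\big(-\nabla U(R_u)+2\xi_u\big)du+\sqrt2\,d\bar{\mathbf{B}}_u,\qquad \xi_u:=\nabla\log f_s(R_u),
\]
where $\bar{\mathbf{B}}$ is a Brownian motion independent of $R_0$. Let $\tilde R$ solve~\eqref{eq:SDE} with noise $\bar{\mathbf{B}}$ and $\tilde R_0=R_0$. Then $R_a\sim\mu$ and $\tilde R_a\sim\mu_{2a}$.

Put $e_u:=R_u-\tilde R_u$ and $Q_u:=\nabla^2U(R_u)$. Let $\bar Q_u$ be the average of $\nabla^2U$ over the segment from $\tilde R_u$ to $R_u$. The function $g=\log f_s$ solves $\partial_sg=\mathcal{L}g+\|\nabla g\|^2$. Taking its gradient gives $(-\partial_s+\mathcal{L}+2\nabla g\cdot\nabla)\nabla g=\nabla^2U\,\nabla g$. Hence, by It\^o's formula,
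\[
de_u=(-\bar Q_ue_u+2\xi_u)\,du,\qquad d\xi_u=Q_u\xi_u\,du+d\mathbf{M}_u,
\]
with $\mathbf{M}$ a local martingale. Since $ds=-du$, it follows that
\[
d\big(\|e\|^2+4s\langle e,\xi\rangle\big)
=\big(8s\|\xi\|^2+4s\langle e,(Q-\bar Q)\xi\rangle-2\langle e,\bar Qe\rangle\big)du+4s\langle e,d\mathbf{M}\rangle .
\]
Because $\bar Q\succeq0$, we have $\|e_u\|\leq2\int_0^u\|\xi_r\|\,dr$. So $e$, $\xi$ and the drift above are bounded, and the local martingale term has mean zero. Since $J$ is nonincreasing, Minkowski's inequality also gives $(\E\|e_u\|^2)^{1/2}\leq2a\sqrt{J(s)}$. The process on the left starts at $0$ and ends at $\|e_a\|^2$. Using $\|Q-\bar Q\|_{\mathrm{op}}\leq\omega$, we conclude that
\begin{equation}\label{eq:short}
\Wd^2(\mu,\mu_{2a})\leq\E\|e_a\|^2\leq8(1+\omega a)\int_0^asJ(s)\,ds .
\end{equation}
For Gaussian $\pi$ we have $\omega=0$, and $a=T/2$ gives $C=8$.

In general, let $T_1:=\min\{T,2/(m+8\omega)\}$ and $T_2:=\min\{T,2/m\}$. Then
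\begin{align*}
\Wd^2(\mu,\mu_{T_1})&\leq9\int_0^{T_1}sJ(s)\,ds,\\
\Wd^2(\mu_{T_1},\mu_{T_2})&\leq\Big(\int_{T_1}^{T_2}\sqrt{J(s)}\,ds\Big)^2\leq\log(8\kappa)\int_{T_1}^{T_2}sJ(s)\,ds,\\
\Wd^2(\mu_{T_2},\mu_T)&\leq2\int_{T_2}^T\sqrt{J(s)}\int_s^T\sqrt{J(r)}\,dr\,ds
\leq\frac2m\int_{T_2}^TJ(s)\,ds\leq\int_{T_2}^TsJ(s)\,ds .
\end{align*}
The first line is~\eqref{eq:short}. The second uses Cauchy--Schwarz and $T_2/T_1\leq8\kappa$. The third uses $\sqrt{J(r)}\leq e^{-m(r-s)}\sqrt{J(s)}$. The triangle inequality and Cauchy--Schwarz now give the lemma with constant $10+\log(8\kappa)<13+\log\kappa$.

For general $\mu$, choose regular $\mu^n\to\mu$ in $\Wd$. Mixtures of $\pi$ with smooth compactly supported densities suffice. For $0<h<s$, (F1) and~\eqref{eq:EVI} give
\[
H(\mu_s^n)\leq H(\mu_{s-h})+\frac{\Wd^2(\mu^n,\mu)}{2h}.
\]
Together with lower semicontinuity of $H$ and the continuity in (F1), this shows that $H(\mu_s^n)\to H(\mu_s)$, boundedly on each interval $[\tau,T]$ with $\tau>0$. Apply the regular case to $\mu_\tau^n$ with horizon $T-\tau$. Let $n\to\infty$ and then $\tau\downarrow0$.
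\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:area}]
Let $\mu^x:=P_{Y|X=x}$. Since $Y(s)\sim\pi$, we have $\mathcal{I}(s):=I(X;Y(s))=\E H(\mu_s^X)$. Taking $\nu=\pi$ in~\eqref{eq:EVI} gives $H(\mu_s^X)\leq\Wd^2(\mu^X,\pi)/(2s)$, which is integrable. By (F1) and dominated convergence, $\mathcal{I}$ is finite, continuous and nonincreasing on $(0,\infty)$, and tends to $0$ at infinity. By monotone convergence, $\mathcal{I}(0+)=I(X;Y)$.

\emph{Lower bound.} Let $I(X;Z)\leq\varepsilon$. Draw $Y'$ from $P_{Y|Z}$, conditionally independently of $(X,Y)$ given $Z$. Then $Y'\sim\pi$, so $\E H(P_{Y'|X})=I(X;Y')\leq\varepsilon$. Also
\[
\E\Wd^2(\mu^X,P_{Y'|X})\leq\E\|Y-Y'\|^2=2\,\E\|Y-\E[Y|Z]\|^2\leq2\,\E\|Y-Z\|^2 .
\]
Apply~\eqref{eq:EVI} to $\mu^x$ and $\nu=P_{Y'|X=x}$, and average over $x$. This gives
\[
\int_0^T(\mathcal{I}(s)-\varepsilon)\,ds\leq\E\|Y-Z\|^2 .
\]
The supremum of the left side over $T$ is $\Delta(\varepsilon)$.

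\emph{Upper bound.} If $\varepsilon\geq I(X;Y)$, release $Y$. If $0<\varepsilon<I(X;Y)$, choose $T$ with $\mathcal{I}(T)=\varepsilon$. Given $X=x$, generate $Z$ from $Y$ by an optimal coupling of $\mu^x$ and $\mu_T^x$. These couplings can be chosen measurably in $x$~\cite[Cor.~5.22]{Vil}. Then $(X,Z)$ has the law of $(X,Y(T))$, so $Z\sim\pi$ and $I(X;Z)=\varepsilon$. By Lemma~\ref{lem:transport},
\[
\E\|Y-Z\|^2\leq C\int_0^T(\mathcal{I}(s)-\varepsilon)\,ds=C\,\Delta(\varepsilon).
\]
For $\varepsilon=0$, couple $\mu^x$ with $\pi$ instead, and let $T\to\infty$ in the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Let $b:=\log\kappa_0$. Since $\cosh b<\kappa_0$, there is a smooth even function $U_0$ with $U_0(y)=\cosh y-1$ on $[-b,b]$ and $1\leq U_0''\leq\kappa_0$ everywhere. Let $\pi$ have density proportional to $e^{-nU_0}$. It satisfies~\eqref{eq:U} with $m=n$ and $\kappa\leq\kappa_0$.

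Let $\nu^y$ be uniform on $[y-1/n,y]$. Then
\[
H(\nu^y)=\log n+n\int U_0\,d\nu^y+\log\int_{\mathbb{R}}e^{-nU_0},
\]
so $H(\nu^y)/n\to U_0(y)$ as $n\to\infty$. Put $\mu:=\nu^b$. In the time variable $\tau=ns$, the diffusion has drift $-U_0'$ and noise coefficient $\sqrt{2/n}$. By Gr\"onwall's inequality, $\mu_{\tau/n}$ converges in $\Wd$ to the point mass at $y(\tau)$, where $\dot y=-\sinh y$ and $y(0)=b$.

For $0<h<\tau$, apply~\eqref{eq:EVI} from time $(\tau-h)/n$, with horizon $h/n$ and $\nu=\nu^{y(\tau-h)}$. Letting $n\to\infty$ and then $h\downarrow0$ gives $\limsup_nH(\mu_{\tau/n})/n\leq U_0(y(\tau))$. By (F1), $H(\mu_{\tau/n})/n\leq e^{-2\tau}H(\mu)/n$, so the reverse Fatou lemma applies:
\begin{equation}\label{eq:tanh}
\limsup_{n\to\infty}\int_0^\infty H(\mu_s)\,ds\leq\int_0^\infty U_0(y(\tau))\,d\tau=\int_0^b\frac{\cosh y-1}{\sinh y}\,dy<b .
\end{equation}

Fix $n$. Since $d\mu/d\pi$ is bounded, $\mu':=(\pi-p\mu)/(1-p)$ is a probability measure for small $p>0$. Let $X$ be Bernoulli with parameter $p$. Let $Y$ have law $\mu$ when $X=1$ and law $\mu'$ when $X=0$, so that $Y\sim\pi$. We have $H(\mu')\leq\chi^2(\mu'\Vert\pi)=O(p^2)$. By (F1),
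\[
\Delta(0)=p\int_0^\infty H(\mu_s)\,ds+O(p^2).
\]
On the other hand, every square-integrable $Z$ independent of $X$ satisfies
\[
\E(Y-Z)^2\geq\E\big(\E[Y|X]-\E Z\big)^2\geq\Var(\E[Y|X])\geq p\Big(b-\frac1{2n}\Big)^2 .
\]
By~\eqref{eq:tanh}, taking $n$ large and then $p$ small gives $D(0)/\Delta(0)>b=\log\kappa_0$.
\end{proof}

\end{document}
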